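# Uniqueness of Best Rational $L_1$ Approximations to Elementary Functions

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The purpose of this paper is to prove that $e^t$ has exactly one best $L_1$ approximation by rational functions of type $(m,n)$, on every compact interval and for all $m\ge n-2$. The error functional has no other local minimum and no other critical point. We prove the same for $t^\alpha$ ($\alpha$ real, $m\ge n-2$) and $\log t$ ($m\ge n$) on compact subintervals of $(0,\infty)$, and for $\arctan t$ ($m=n$) on every compact interval. It is always assumed that the function is not itself rational of type $(m,n)$. Some singular and infinite intervals are also treated. In the last section we determine exactly the intervals on which all Stieltjes functions have unique best approximations of all types with $m\ge n-1$.

Our starting point is Wolfe's formula [1] for the second derivative of the $L_1$ error. Wolfe showed that functions with a unique best approximation are dense, and that uniqueness is stable when the second derivative is positive definite. These results do not decide the question for a given function, and even analytic functions can have several best approximations [2]. We show that for the functions above his formula can be rearranged into a sum of squares at every critical point.

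The closest results known to us for specific functions concern the Hardy space $H^2$. There Baratchart, Saff and Wielonsky [3] proved uniqueness for the exponential in sufficiently large degree. Baratchart and Wielonsky [4] proved it in all degrees for Markov functions with restricted support. See [5, 6] for further results in large degree and [7] for nonuniqueness. On an interval, Braess and Dyn [8] proved uniqueness theorems for generalized monosplines by total positivity. That theory bears on the members of our class which are of Stieltjes type, but $e^t$ and $\arctan t$ are not of this type. The plan of showing that every critical point is a nondegenerate minimum, and then counting topologically, comes from these works. The new ingredient is the identity in Theorem 1, which needs neither asymptotics nor information on where the poles lie.

The problem is the following. Let $P_k$ denote the real polynomials of degree at most $k$, fix integers $m,n\ge0$, and put $N=m+n+1$. Let $\mathcal R$ be the set of functions $p/q$, with $p\in P_m$ and $0\ne q\in P_n$, that have no pole in $[a,b]$. Given $f$, analytic on $[a,b]$ and not in $\mathcal R$, we minimize
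$$F(r)=\int_a^b|r(t)-f(t)|\,dt,\qquad r\in\mathcal R .$$
We write $\epsilon=r-f$ and $\sigma=\operatorname{sgn}\epsilon$.

We call $f$ *admissible* if in addition
$$V(t)f'(t)=\alpha f(t)+\beta, \tag{1}$$
where $\alpha,\beta$ are real constants, $V$ is a polynomial positive on $[a,b]$, and one of the following holds:

(A) $\deg V\le1$, $\beta=0$ and $m\ge n-2$;

(B) $\deg V\le1$ and $m\ge n$;

(C) $\deg V=2$ and $m=n$.

Case (A) contains $e^{\alpha t}$ and $t^\alpha$, and case (B) contains $\log t$. Case (C) contains $\arctan t$, $\operatorname{artanh}t$, $e^{1/t}$ and $((1+t)/(1-t))^\alpha$, on intervals avoiding their singularities.

An element $r=p/q$ of $\mathcal R$, written in lowest terms (with $0=0/1$), is *normal* if $\deg p=m$ or $\deg q=n$. In that case the map $(p_1,q_1)\mapsto qp_1-pq_1$ on $P_m\times P_n$ has the line through $(p,q)$ as its kernel, so its range is $P_{N-1}$. Parametrize a complement of this line linearly by $x\mapsto(p_x,q_x)$, $x\in\mathbb R^N$, and put $A(x)=(p+p_x)/(q+q_x)$ for small $x$. Then
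$$v:=A'(0,h)=\frac{qp_h-pq_h}{q^2},\qquad A''(0,h,h)=-2v\,\frac{q_h}{q}. \tag{2}$$
The map $h\mapsto v$ is an isomorphism onto $T(r)=P_{N-1}/q^2$. A *critical point* is a normal $r$ such that $\int_a^b\sigma v\,dt=0$ for all $v\in T(r)$.

The first lemma is known (see [2, 9]). We recall its proof for later use.

LEMMA 1. *A best approximation exists, and every local best approximation is a critical point. At a critical point, $\epsilon$ changes sign at least $N$ times in $(a,b)$.*

*Proof.* Normalize the pairs $(p,q)$ of a minimizing sequence to unit length and take a convergent subsequence. By Fatou's lemma the limit has $q\ne0$, and the limiting quotient is integrable and best.

If $r=p/q$ is not normal, then $r+\lambda/(q(t)(t-y))\in\mathcal R$ for all real $\lambda$ and all $y<a$. Local optimality would give $\int\sigma\,dt/(q(t)(t-y))=0$ for all $y<a$. This is impossible, since the Stieltjes transform is injective and $\sigma\neq0$ almost everywhere. So a local best approximation is normal, and differentiation of $F\circ A$ shows that it is critical.

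If $\epsilon$ had fewer than $N$ sign changes, some $v\in T(r)$ would satisfy $\sigma v>0$ almost everywhere. ∎

Suppose that the zeros $t_j$ of $\epsilon$ in $[a,b]$ are simple and interior. Wolfe's theorem [1, Theorem 1] states that $F\circ A$ is then twice continuously differentiable at $0$, with second derivative
$$Q(v)=2\sum_j\frac{v(t_j)^2}{|\epsilon'(t_j)|}+\int_a^b\sigma\,A''(0,h,h)\,dt. \tag{3}$$
(The factor 2 occurs in the calculation in [1] but is missing from the final formula there. Compare $\int_{-1}^1|x-t|\,dt=1+x^2$ for $|x|<1$.)

We count zeros with multiplicity, and use the following property of $f$.

(Z) *If $(p,q)\in P_m\times P_n$ is nonzero and $qf-p$ has at least $N$ zeros in $[a,b]$, then $p$ and $q$ are coprime and there are exactly $N$ zeros.*

Under (Z), the error at a critical point has exactly $N$ zeros $t_1<\dots<t_N$, all simple and interior, so (3) applies.

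LEMMA 2. *Every admissible function has property* (Z).

*Proof.* Let $(p,q)$ be as in (Z). Clearly $q\ne0$. Remove the greatest common divisor, of degree $d$ say, to obtain $(p_0,q_0)$. If $m<n$ we are in case (A), where $f$ has no zeros, so $p\ne0$. Hence in all cases $k=m-d$ and $l=n-d$ are nonnegative, $p_0\in P_k$ and $q_0\in P_l$. It suffices to show that $q_0f-p_0$ has at most $k+l+1=N-2d$ zeros, for then $qf-p$ has at most $N-d$.

If $\alpha\beta\ne0$ then $m\ge n$, and we may add $\beta/\alpha$ to $f$ and $\beta q_0/\alpha$ to $p_0$. So assume $\alpha\beta=0$. Put $E=f$ if $\beta=0$, and $E=1$ otherwise. Then $E$ has no zeros. By induction $f^{(j)}=Es_j/V^j$ for $j\ge1$, with polynomials $s_j$ that are constant when $\deg V\le1$. If $\beta\ne0$, then $l\le k$ and $q_0^{(k+1)}=0$. Leibniz's rule therefore gives
$$(q_0f-p_0)^{(k+1)}=E\,\tilde q/V^{k+1}$$
with a polynomial $\tilde q$, which is nonzero because $f\notin\mathcal R$.

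If $\deg V\le1$, the same rule shows that $\deg\tilde q\le l$. If $\deg V=2$, then $f$ and $E$ continue analytically to functions holomorphic at infinity, with $E(\infty)\ne0$. The left side is then $O(z^{-k-2})$, and again $\deg\tilde q\le k=l$. Rolle's theorem completes the proof. ∎

## DERIVATIVES

Let $\sigma$ change sign exactly at $t_1<\dots<t_N$, and put $t_0=a$, $t_{N+1}=b$. Extend $\sigma$ by zero and let $c_j$ be its jump at $t_j$. The $c_j$ alternate in sign, with $|c_0|=|c_{N+1}|=1$ and $|c_j|=2$ otherwise. Define
$$K(z)=\sum_{j=0}^{N+1}\frac{c_j}{z-t_j}.$$
For smooth $\chi$ we have $\int\sigma\chi'\,dt=-\sum c_j\chi(t_j)$. In particular,
$$K(z)=-\int_a^b\frac{\sigma(t)\,dt}{(z-t)^2},\qquad z\notin[a,b]. \tag{4}$$

For $u\in(t_i,t_{i+1})$, split $K(u)$ into the terms with $j\le i$ and those with $j>i$. Read outward from $u$, each part is an alternating sum with strictly decreasing moduli, whose first term has the sign $\sigma(u)$. Hence
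$$\operatorname{sgn}K(u)=\sigma(u). \tag{5}$$

THEOREM 1. *Let $f$ be admissible and let $r$ be a critical point. Then $Q$ is positive definite. The function*
$$w=Vr'-\alpha r-\beta$$
*has exactly one zero $u_i$ in each interval $(t_i,t_{i+1})$, $1\le i\le N-1$. Put $u_0=a$ and $u_N=b$. In cases* (A) *and* (B),
$$Q(v)=\sum_{i=0}^N\lambda_i\,v(u_i)^2, \tag{6}$$
*with the positive coefficients*
$$\lambda_0=\frac{V(a)}{|w(a)|},\qquad \lambda_N=\frac{V(b)}{|w(b)|},\qquad \lambda_i=V(u_i)\left|\frac{K(u_i)}{w'(u_i)}\right|\quad(0<i<N).$$

*Proof.* We first locate the zeros of $w$. In each of the three cases the polynomial
$$W=q^2w=V(p'q-pq')-\alpha pq-\beta q^2$$
has degree at most $N-1$. In case (C) this uses $\deg(p'q-pq')\le2n-2$. By (1), $w=V\epsilon'-\alpha\epsilon$, so
$$w(t_j)=V(t_j)\epsilon'(t_j),\qquad 1\le j\le N. \tag{7}$$
These values alternate in sign. Thus $W$ has exact degree $N-1$, a simple zero $u_i$ between each pair of consecutive zeros of $\epsilon$, and no other zero in the complex plane.

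At a zero $y$ of $q$ we get $0\ne W(y)=-V(y)p(y)q'(y)$. So the poles of $r$ are simple and $V$ does not vanish at them. The degree of $W$ also forces $\deg q=n$ in cases (A) and (B), and $\deg q\ge n-1$ in case (C).

Now fix $v\in T(r)$, write $A''$ for $A''(0,h,h)$, and put
$$G=\frac{Vv^2}{w}.$$
We shall express both terms of (3) through residues of $GK$. The finite poles of $GK$ lie among $t_1,\dots,t_N$, the points $u_0,\dots,u_N$, and the zeros of $q$.

Since $c_j=2\operatorname{sgn}\epsilon'(t_j)$ for $1\le j\le N$, (7) gives
$$\operatorname{Res}_{t_j}GK=c_jG(t_j)=\frac{2v(t_j)^2}{|\epsilon'(t_j)|}. \tag{8}$$
By (7) and the location of the zeros of $w$, the sign of $w(a)$ is $-c_0$, that of $w(b)$ is $-c_{N+1}$, and that of $w'(u_i)$ is $-\sigma(u_i)$ for $0<i<N$. Together with (5) this gives
$$\operatorname{Res}_{u_i}GK=-\lambda_iv(u_i)^2,\qquad\lambda_i>0,\qquad 0\le i\le N. \tag{9}$$

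Near a zero $y$ of $q$, write $r=\rho(z-y)^{-1}+\cdots$ and $v=\xi(z-y)^{-2}+\cdots$. Then $w=-V(y)\rho(z-y)^{-2}+\cdots$, and so
$$G=-\frac{\xi^2}{\rho}(z-y)^{-2}+O((z-y)^{-1}).$$
On the other hand, (2) can be written
$$A''=\frac{2v^2}{r}-2v\,\frac{p_h}{p}, \tag{10}$$
which equals $(2\xi^2/\rho)(z-y)^{-3}+O((z-y)^{-2})$. Thus $A''$ and $G'$ have the same third order term at $y$. If $G_0$ is the sum of the principal parts of $G$ at the zeros of $q$, it follows that $q^2(A''-G_0')$ is a polynomial. Moreover, since $G_0K=O(z^{-2})$ at infinity,
$$\int_a^b\sigma G_0'\,dt=-\sum_{j=0}^{N+1}c_jG_0(t_j)=\sum_{q(y)=0}\operatorname{Res}_yG_0K=\sum_{q(y)=0}\operatorname{Res}_yGK. \tag{11}$$

Suppose $\deg q=n$. Then $A''=O(z^{m-n})$ and $G_0'=O(z^{-2})$. Because $m-n\ge-2$, we obtain $A''-G_0'\in T(r)$. As $r$ is critical, the integral in (3) equals (11). The residues of $GK$ on the sphere sum to zero, so (8) and (9) yield
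$$Q(v)=\sum_{i=0}^N\lambda_iv(u_i)^2-\operatorname{Res}_\infty GK. \tag{12}$$

All polynomials of degree at most $m-n$ belong to $T(r)$, so (4) gives $K=O(z^{n-m-3})$. Since $W$ has exact degree $N-1$, we also have $G=O(z^{\deg V+m-n})$. Hence $GK=O(z^{\deg V-3})$. In cases (A) and (B) the residue at infinity therefore vanishes, and (6) follows. A nonzero $v\in T(r)$ has at most $N-1$ zeros, so $Q$ is positive definite in these cases. Case (C) is completed after the next lemma.

To handle the residue at infinity we use the classical Bernstein–Szegő description of the points $t_j$ (see [10, 11]). Let $q$ be a real polynomial with simple zeros, none in $[a,b]$, and suppose that
$$\kappa:=N+1-2\deg q\ge1.$$
With $\ell=(b-a)/2$ and $|\zeta|\le1$, put
$$z=\frac{a+b}2+\frac\ell2\Big(\zeta+\frac1\zeta\Big),\qquad R(z)=\sqrt{(z-a)(z-b)}=\frac\ell2\Big(\frac1\zeta-\zeta\Big).$$
Write $\zeta_z$ for the point of the open disk corresponding to $z\notin[a,b]$, and define
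$$\Theta=\zeta^\kappa\prod_{q(y)=0}\Big(\frac{\zeta-\zeta_y}{1-\zeta_y\zeta}\Big)^2,\qquad \Omega=\frac{\Theta^{-1}-\Theta}{2R},\qquad \psi(z)=\kappa+2\sum_{q(y)=0}\frac{R(y)}{y-z}.$$

LEMMA 3. *There is exactly one $\omega(t)=\prod_{j=1}^N(t-t_j)$, with $a<t_1<\dots<t_N<b$, whose sign is orthogonal to $P_{N-1}/q^2$. One has $\Omega=C\omega/q^2$ with $C>0$. Furthermore:*

(i) *$\psi\ge\kappa$ on $[a,b]$, and the function $K$ belonging to $\pm\operatorname{sgn}\omega$ is a constant multiple of $\psi q^2/(R^2\omega)$;*

(ii) *$\displaystyle\int_a^b\frac{|\Omega(t)|}{t-y}\,dt=-\frac2{R(y)}$ whenever $q(y)=0$;*

(iii) *$\displaystyle R\,\frac{1+\Theta^2}{1-\Theta^2}=z-\frac{a+b}2-\sum_{j=1}^N\frac{e_j}{z-t_j}$, where $e_j=1/|\Omega'(t_j)|$.*

*Proof.* $\Theta$ is a real Blaschke product of degree $N+1$. On $\zeta=e^{i\theta}$, where $z=t\in[a,b]$, write $\Theta=e^{i\phi(\theta)}$. Then $\phi$ increases from $0$ to $(N+1)\pi$ on $[0,\pi]$, and logarithmic differentiation gives $\phi'(\theta)=\psi(t)$. Since $\Theta/\zeta^\kappa$ is also a Blaschke product, $\psi\ge\kappa$.

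$\Omega$ is invariant under $\zeta\mapsto1/\zeta$, hence rational in $z$, and it equals $\sin\phi/(\ell\sin\theta)$ on $[a,b]$. Inspection of its poles shows that $\Omega=C\omega/q^2$ with $C>0$, where the $t_j$ are the $N$ interior points at which $\sin\phi=0$.

For $v\in P_{N-1}/q^2$ and $k\ge1$, the function $\Theta^kvR$ is analytic in the closed disk and vanishes at $\zeta=0$. Hence $\int_0^\pi v\sin k\phi\,\sin\theta\,d\theta=0$. Summing the boundedly convergent Fourier series of $\operatorname{sgn}\sin\phi$ gives the orthogonality. If $\tilde\omega$ has the same property, then
$$\int|\omega|q^{-2}dt=\int(\operatorname{sgn}\omega)\,\tilde\omega\, q^{-2}dt\le\int|\tilde\omega|q^{-2}dt.$$
By symmetry equality holds, and so $\tilde\omega=\omega$.

The rational function $2\psi/(R^2\Omega)$ vanishes at infinity and has poles only at $t_0,\dots,t_{N+1}$. On $[a,b]$ it equals $2(d/dt)\log|\tan(\phi/2)|$. Its poles are therefore simple, with alternating residues of modulus 1 at the endpoints and 2 elsewhere. So it is $\pm K$, which proves (i).

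The integral in (ii) is $\int_0^\pi|\sin\phi|\,d\theta/(t-y)$. For $k\ge1$ the function $\Theta^{2k}/(z-y)$ is analytic in the disk and vanishes at $\zeta=0$. Thus only the constant term $2/\pi$ of the Fourier series of $|\sin\phi|$ contributes, and $\int_0^\pi d\theta/(t-y)=-\pi/R(y)$.

The left side of (iii) is rational in $z$, has no finite poles off $[a,b]$, and equals $\ell\sin\theta\cot\phi$ on $[a,b]$. Its residue at $t_j$ is $-(\ell\sin\theta)^2/\phi'=-e_j$, and at infinity it is $z-(a+b)/2+O(1/z)$. ∎

*Proof of Theorem 1 in case* (C). Here $\kappa=2$ if $\deg q=n$, and $\kappa=4$ if $\deg q=n-1$. We claim that in both cases $GK=O(1/z)$ and
$$Q(v)=\sum_{i=0}^N\lambda_iv(u_i)^2-\frac2\kappa\operatorname{Res}_\infty GK. \tag{13}$$
For $\kappa=2$ this was shown above.

For $\kappa=4$ we have $\deg p=n$. Write $r=\rho z+\cdots$ and $v=\xi z^2+\cdots$ at infinity. Then $G=(\xi^2/\rho)z^4+O(z^3)$, while (10) gives $A''=(2\xi^2/\rho)z^3+O(z^2)$. Hence $A''-G_0'-(2\xi^2/\rho)z^3\in T(r)$. Put $M=\int\sigma t^3dt$. Since $P_2\subset T(r)$, (4) gives $K=-4Mz^{-5}+O(z^{-6})$. The integral in (3) therefore exceeds (11) by $2\xi^2M/\rho=\frac12\operatorname{Res}_\infty GK$. This proves (13).

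By Lemma 3(i), $K/\psi$ has poles only at $t_0,\dots,t_{N+1}$, and it vanishes to second order at the zeros of $q$. So the finite poles of $2GK/\psi$ lie among the $t_j$ and $u_i$. Its residue at infinity is $(2/\kappa)\operatorname{Res}_\infty GK$. Applying the residue theorem to this function, and using (8), (9) and (13), we find
$$Q(v)=\sum_{i=0}^N\Big(1-\frac2{\psi(u_i)}\Big)\lambda_iv(u_i)^2+\sum_{j=1}^N\frac{4\,v(t_j)^2}{\psi(t_j)\,|\epsilon'(t_j)|}.$$
The first sum is nonnegative because $\psi\ge2$. The second is positive for $v\ne0$. ∎

*Remark* 1. Equation (1) says that the flow of the vector field $(V(t),\alpha s+\beta)$ in the $(t,s)$-plane preserves the graph of $f$. Up to sign, $w$ is the velocity of $r$ under this flow. Conditions (A)–(C) ensure that this velocity is tangent to $\mathcal R$.

## UNIQUENESS

Our main result is the following.

THEOREM 2. *An admissible function has exactly one critical point. This is its unique best approximation from $\mathcal R$ and its only local best approximation.*

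Admissibility passes to subintervals. The theorem therefore follows from Lemmas 1 and 2, Theorem 1, and the next lemma.

LEMMA 4. *Let $m\ge n-2$ and let $f$ have property* (Z) *on $[a,b]$. Suppose that for every $\delta\in(0,b-a]$ the form $Q$ is positive definite at each critical point of the problem on $[a,a+\delta]$. Then the problem on $[a,b]$ has exactly one critical point.*

*Proof.* Let $\Delta=\{s:0\le s_1\le\dots\le s_N\le1\}$. For $(\delta,s)\in[0,b-a]\times\Delta$, require $qf-p$ to vanish at the nodes $a+\delta s_j$, with multiplicities. Written with divided differences, these are $N$ homogeneous linear equations in $N+1$ unknowns, with coefficients smooth in $(\delta,s)$.

By (Z) every nonzero solution is coprime, so $q$ does not vanish at a node. Also $\deg p=m$ or $\deg q=n$, since otherwise $(tp,tq)$ would be a solution. For two solutions, $p\tilde q-\tilde pq\in P_{N-1}$ has $N$ zeros, so the solutions are proportional. With the normalization $q(a+\delta s_1)=1$, the solution therefore depends smoothly on $(\delta,s)$.

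Put $\hat q(\tau)=q(a+\delta\tau)$ and $\sigma_s(\tau)=\operatorname{sgn}\prod_j(\tau-s_j)$. Consider the relatively open set on which $s$ is interior to $\Delta$ and $\hat q$ has no zero in $[0,1]$. On this set define
$$\Phi_k(\delta,s)=\int_0^1\frac{\sigma_s(\tau)\,\tau^k}{\hat q(\tau)^2}\,d\tau,\qquad 0\le k\le N-1.$$

For $\delta>0$, the zeros of $\Phi(\delta,\cdot)$ correspond bijectively to the critical points on $[a,a+\delta]$. Near such a zero the interpolant is $A(x(s))$ for a smooth map $x(s)$. This map is a local diffeomorphism, because the simple zeros of $A(x)-f$ provide a smooth left inverse. Moreover, $\Phi$ is the gradient of $F\circ A$ at $x(s)$ multiplied by a smooth invertible matrix. Since $Q$ is definite, $\partial\Phi/\partial s$ is nonsingular at the zero.

For $\delta=0$ we have $\hat q=1$, and $\Phi(0,\cdot)$ has exactly one zero by Lemma 3. The Jacobian there is a Vandermonde matrix with columns multiplied by $\pm2$, so it too is nonsingular.

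CLAIM. *The zero set of $\Phi$ is compact.*

Let zeros $(\delta_\nu,s^\nu)$ converge to $(\delta,s)\in[0,b-a]\times\Delta$. Then $\hat q_\nu\to\hat q$, and $\hat q(s_j)\ne0$ for all $j$. Suppose that $\hat q(\tau_0)=0$ for some $\tau_0\in[0,1]$. Let $d_\nu$ be the real monic factor of $\hat q_\nu$ formed from the zeros that tend to $\tau_0$. Then $d_\nu\to(\tau-\tau_0)^k$ for some $k\ge1$. The polynomial $(\hat q_\nu/d_\nu)^2$ has degree at most $2n-2\le N-1$, and hence
$$\int_0^1\sigma_{s^\nu}\,d_\nu^{-2}\,d\tau=0.$$
But $\tau_0$ is none of the $s_j$. So for large $\nu$, $\sigma_{s^\nu}$ is constant on a fixed relative neighborhood of $\tau_0$. The integral over that neighborhood is unbounded by Fatou's lemma, while the rest stays bounded. This is a contradiction.

Thus $\hat q$ has no zero in $[0,1]$. Passing to the limit, $\sigma_s$ is orthogonal to $P_{N-1}/\hat q^2$. It must then change sign $N$ times in $(0,1)$, so $s$ is interior to $\Delta$. This proves the claim.

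By the claim and the implicit function theorem, the number of zeros of $\Phi(\delta,\cdot)$ is finite and locally constant on $[0,b-a]$. It is one at $\delta=0$, and hence one at $\delta=b-a$. ∎

The result persists on the usual singular intervals.

THEOREM 3. *In each of the following problems there is exactly one best $L_1$ approximation, and no other local best approximation or critical point:*

(i) *$t^\alpha$ on $[0,1]$, where $\alpha>-1$, $m\ge n-2$ and $t^\alpha\notin\mathcal R$;*

(ii) *$\log t$ on $[0,1]$, where $m\ge n$;*

(iii) *$e^{-t}$ on $[0,\infty)$, approximated by the integrable rational functions of degree at most $n$, where $n\ge2$ (so that $m=n-2$).*

*Proof.* The proof of Lemma 1 still applies. In (iii), if $r=0$, use $q=t+1$ in the perturbation. Note also that a normal integrable $r$ has $\deg q=n$.

Let $r$ be a critical point. By Lemma 2, applied on compact subintervals, $\epsilon$ has exactly $N$ zeros in the open interval, all simple. As before, $W$ has exact degree $N-1$ and vanishes only at $u_1,\dots,u_{N-1}$.

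Near the singular end of the interval, $A(x)-f$ has a fixed sign for all small $x$. If $f$ is unbounded at $0$ this is clear. If $f=t^\alpha$ with $\alpha>0$, it follows from $-\alpha r(0)=w(0)\ne0$. In (iii) the degree of $W$ forces $\deg p=n-2$, so $t^2|A(x)(t)|$ is bounded away from zero for large $t$ and small $x$. We may therefore differentiate under the integral sign near that end and apply Wolfe's theorem on the rest. Thus (3) holds.

In (i) and (ii) the residue calculation is unchanged, except that $\lambda_0=0$. In (iii) omit the term with $t_{N+1}$ from $K$. Then (5) still holds, and so does (11), because $G_0(\infty)=0$. Since $G=O(z^{-2})$, there is no residue at infinity, and we obtain (6) without its last term. In every case $N$ positive coefficients remain, so $Q$ is positive definite.

Suppose there were two critical points. Choose small closed parameter balls about them, with disjoint images consisting of normal elements, such that $F$ is larger on each boundary than at the center. As $\delta\to0$, the error on $[\delta,1]$, or on $[0,1/\delta]$, converges to $F$ uniformly on both balls. For small $\delta$ it thus has a critical point inside each ball, contrary to Theorem 2. ∎

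Theorem 2 also bears on the computational question raised in [1, Remark 4].

COROLLARY 1. *Let $f$ be admissible, let $n\ge1$, and let $r^*$ be the best approximation. Let $F_0$ be the infimum of $F$ over the elements of $\mathcal R$ that are not normal. Then $F(r^*)<F_0$. If $r_\nu\in\mathcal R$, $\sup_\nu F(r_\nu)<F_0$ and*
$$\max\Big\{\Big|\int_a^b\operatorname{sgn}(r_\nu-f)\,v\,dt\Big|:\ v\in T(r_\nu),\ \|v\|_\infty\le1\Big\}\to0,$$
*then $r_\nu\to r^*$ uniformly on $[a,b]$.*

*Proof.* The existence argument of Lemma 1 shows that $F_0$ is attained, so $F_0>F(r^*)$. Let $(p,q)$ be a cluster point of the normalized coefficient pairs of the $r_\nu$. By Fatou's lemma $F(p/q)<F_0$. Hence $p/q$ is a normal element of $\mathcal R$, the pair is coprime, and $q$ has no zero in $[a,b]$. The corresponding subsequence converges uniformly. Its limit is a critical point, and therefore equals $r^*$. ∎

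*Remark* 2. Near $r^*$ the function $F\circ A$ is analytic with positive definite Hessian, so Newton's method is locally quadratically convergent. Theorems 1 and 2 also verify, for admissible $f$, the assumptions on $f$ in Wolfe's stability results [1, Theorems 3 and 4].

EXAMPLE 1. Some restrictions of the kind made in (A)–(C) are needed, as a parity argument shows (compare [2]). Let $f\notin\mathcal R$ be odd on $[-1,1]$, with $m$ even and $n$ odd. A unique best approximation would be odd. It would then have an odd numerator and an even denominator, and would not be normal. So there are at least two best approximations.

Taking $\arctan t$ and type $(2,1)$, we see that $m=n$ in (C) cannot be relaxed to $m\ge n$. Taking $f(t)=t$ and type $(0,1)$, we see that $V$ cannot be allowed an interior zero in (A), and that (B) cannot be extended to $m=n-1$.

We do not know whether $e^t$ always has a unique best approximation when $m<n-2$.

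## STIELTJES FUNCTIONS

Property (Z) alone does not imply uniqueness. This can be seen precisely for the Stieltjes functions
$$f(t)=\int_{(-\infty,0]}\frac{d\mu(s)}{t-s},\qquad \mu\ge0,\qquad\int\frac{d\mu(s)}{1-s}<\infty. \tag{14}$$

THEOREM 4. *Let $0<a<b$ and $m\ge n-1$.*

(i) *If $b/a\le97+56\sqrt3$, every function* (14) *whose measure has more than $n$ points of support has exactly one critical point, and hence a unique best approximation.*

(ii) *If $b/a>97+56\sqrt3$, $n\ge1$, and $m+n$ is sufficiently large in terms of $b/a$, some function* (14) *has at least two best approximations.*

*Proof.* We begin with the classical interpolation formulas (see [12]). Assume that $\mu$ has more than $n$ points of support. Let $(p,q)\ne0$, and suppose that $qf-p$ vanishes at the zeros of $\omega=\prod_{j=1}^N(t-t_j)$, where $t_j\in[a,b]$. For $u\in P_n$, take the divided difference of $u(qf-p)$ at $t_1,\dots,t_N,t$. Since $2n\le N$, this gives
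$$\frac{u(t)(qf-p)(t)}{\omega(t)}=\int\frac{u(s)q(s)}{t-s}\,\frac{d\mu(s)}{\omega(s)},\qquad t>0. \tag{15}$$
With $u=q$ and $r=p/q$ we obtain
$$f-r=(-1)^N\frac{\omega g}{q^2},\qquad g(t)=\int\frac{q(s)^2}{t-s}\,\frac{d\mu(s)}{|\omega(s)|}>0. \tag{16}$$

Choosing $u$ to vanish at $t$ shows that $q$ is orthogonal to $P_{n-1}$ with respect to $d\mu/|\omega|$. So $q$ has $n$ simple negative zeros $y_1,\dots,y_n$. A common factor of $p$ and $q$ could be cancelled to give a solution with $\deg q<n$, so there is none. Thus (Z) holds.

The polynomials $L_k=q/(s-y_k)$ are mutually orthogonal in $L_2(d\mu/|\omega|)$. Put $\gamma_k=\|L_k\|^{-2}$. The function $q(s)/(t-s)$ has squared norm $-g'(t)$, and by (15) its inner product with $L_k$ is $g(t)/(t-y_k)$. Bessel's inequality gives $(1/g)'\ge\sum_k\gamma_k(t-y_k)^{-2}$. Integrating from $0$, we get
$$\frac1{g(t)}\ge\sum_{k=1}^n\frac{\gamma_k\,t}{|y_k|\,(t-y_k)}. \tag{17}$$

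Formula (15) with $u=L_k$ can also be written as the polynomial identity
$$L_k(t)p(t)=\int\frac{\omega(s)(L_kq)(t)-\omega(t)(L_kq)(s)}{t-s}\,\frac{d\mu(s)}{\omega(s)}.$$
Setting $t=y_k$ shows that the residue of $r$ at $y_k$ is $|\omega(y_k)|/(\gamma_kq'(y_k)^2)$.

Now let $r$ be a critical point, and use the notation of Lemma 3. Every $v\in T(r)$ has the form $v=\Omega U$ with $U(z)=\sum_j\eta_j/(z-t_j)$. Comparing third order poles by means of (10), we find
$$A''-2C(-1)^N\sum_k\gamma_kU(y_k)^2\frac{\Omega}{z-y_k}\in T(r).$$
By (16), $\sigma\Omega=(-1)^{N+1}|\Omega|$. Hence (3) and Lemma 3(ii) give
$$\frac{Q(v)}{2C}=\sum_{j=1}^N\frac{\eta_j^2}{e_j\,g(t_j)}-\sum_{k=1}^n\frac{2\gamma_kU(y_k)^2}{|R(y_k)|}. \tag{18}$$

For a zero $y$ of $q$, the Cauchy–Schwarz inequality gives
$$\sum_j\frac{\eta_j^2\,t_j}{e_j|y|(t_j-y)}\ge\frac{U(y)^2}{S(y)},\qquad S(y)=\sum_je_j\Big(\frac1{t_j}-\frac1{t_j-y}\Big), \tag{19}$$
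with equality for $\eta_j=e_j/t_j$. Evaluating Lemma 3(iii) at $z=0$ and at $z=y$, we obtain
$$S(y)=|R(y)|-|y|-\sqrt{ab}\;\frac{1+\Theta_0^2}{1-\Theta_0^2}, \tag{20}$$
where $\Theta_0$ is the value of $\Theta$ at $z=0$. Each $\zeta_{y_k}$ lies strictly between $\zeta_0$ and $0$, so $0<|\Theta_0|\le|\zeta_0|^{N+1}$.

(i) The hypothesis is equivalent to $(\sqrt b-\sqrt a)^2\le12\sqrt{ab}$. It implies
$$R(y)^2=(|y|+\sqrt{ab})^2+|y|(\sqrt b-\sqrt a)^2\le4(|y|+\sqrt{ab})^2.$$
By (20), $2S(y)<|R(y)|$ at every pole. Then (17)–(19) show that $Q$ is positive definite. (For $n=0$ this is immediate from (18).) The hypothesis passes to subintervals, so Lemma 4 applies.

(ii) Put $y_1=-\sqrt{ab}$. Now $|R(y_1)|>4\sqrt{ab}$. By (20), for all large $N$ the ratio $2S(y_1)/|R(y_1)|$ exceeds a fixed number greater than one, wherever the other negative zeros of $q$ lie. Fix such a type $(m,n)$.

Given interlacing points $0=s_0>y_1>s_1>\dots>y_n>s_n$, put $q=\prod(z-y_k)$, take $\omega$ from Lemma 3, and write
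$$g(z)=\frac{q(z)}{\prod_i(z-s_i)}=\sum_{i=0}^n\frac{\tau_i}{z-s_i},\qquad\tau_i>0.$$
Let $\mu$ have mass $\tau_i|\omega(s_i)|/q(s_i)^2$ at $s_i$. The function $r$ defined by (16) has simple poles at the $y_k$, no other finite poles, and is $O(z^{m-n})$. So $r$ is a normal element of $\mathcal R$, and it is critical by Lemma 3. Here $\gamma_1=-1/g'(y_1)$.

Keep $y_1$ fixed and let $s_1\to-\infty$. Uniformly on $[a,b]$,
$$\frac1{g(t)}=(1+o(1))\frac{\gamma_1t}{|y_1|(t-y_1)}.$$
With $\eta_j=e_j/t_j$, formulas (18) and (19) then give $Q(v)<0$. Fix $s_0,\dots,s_n$ for which this happens. We have constructed a critical point that is not a best approximation.

Let $Y$ be the open box of all vectors $y$ interlacing these $s_i$. Let $\Lambda$ be the open simplex of probability measures with support $\{s_0,\dots,s_n\}$. Both have dimension $n$. After normalization of the masses, the construction above defines a continuous map $\Psi:Y\to\Lambda$.

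Conversely, every critical point for a measure $\mu\in\Lambda$ arises from this construction. Indeed, $(qf-p)\prod_i(z-s_i)$ has degree at most $N$, so it is a nonzero multiple of $\omega$. Hence $q(s_i)\ne0$, and the function $g$ of (16) is a multiple of $q/\prod_i(z-s_i)$. Its residues are positive, so the pole vector $y$ lies in $Y$, and $\Psi(y)=\mu$.

Suppose that every $\mu\in\Lambda$ had a unique best approximation, with pole vector $y(\mu)$. The poles stay in $[s_n,0]$, and limits of best approximations are best, so $y(\mu)$ is continuous. Since $\Psi(y(\mu))=\mu$, this map is injective. Its range is open by invariance of domain. The range is also closed in $Y$, being the fixed point set of $y\circ\Psi$. It is therefore all of $Y$. By (16) a critical point is determined by $\mu$ and its poles, so every critical point of the construction would be a best approximation. This is a contradiction. ∎
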